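# Semi-supervised inference of the coefficient of determination without sparsity: the root-$n$ threshold and the Gaussian efficiency bound

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the proportion of variance explained by $p$ covariates when the covariates are recorded on $N$ units, the outcome on $n$ of them, and the slope need not be sparse. Uniform root-$n$ estimation is possible if and only if $p=O(n)$ and $\limsup p/N<1$. Sufficiency holds for outcomes of bounded kurtosis, provided that either the outcome model is linear and homoscedastic or the covariates are Gaussian. Necessity holds even in Gaussian models whose unknown covariance lies in an arbitrarily small fixed neighbourhood of the identity. For centred Gaussian data with unrestricted covariance, we find the minimax rate for all $(n,N,p)$. When, in addition, $p/n$ has a positive finite limit and $p/N$ has a limit below one, we find the local asymptotic minimax variance in closed form. A weighted least squares estimator with no tuning parameter attains it.

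*Some key words:* Coefficient of determination; Double robustness; Heritability; Local asymptotic minimaxity; Unlabeled data.

## 1. Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$, and $m$ further independent copies of $X$ alone. Put $N=n+m$ and $\Sigma=\mathrm{cov}(X)$. Let $\beta$ be the slope of the best linear predictor of $Y$, let $\varepsilon$ be its residual, and write $b^2=\beta^{\mathrm T}\Sigma\beta$ and $\sigma^2=\mathrm{var}(\varepsilon)$. The proportion of variance explained is
$$r=b^2/(b^2+\sigma^2).$$
Zhang & Bradic (2022) asked how far unlabeled data improve inference in high dimensions, and studied both $E(Y)$ and $r$. Their estimator of the mean is root-$n$ consistent even when the slope is estimated inconsistently. Their root-$n$ theory for $r$ instead needs $\|\hat\beta-\beta\|_2=o_P(n^{-1/4})$. Once $p$ is comparable to $n$, that requires structure such as sparsity.

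We determine what unlabeled data contribute to inference on $r$ when no such structure is present.

1. In the centred Gaussian model with unrestricted $\Sigma$, the minimax squared error is of order $\min(1,\,1/n+p_*/n^2)$, where $1/p_*=(1/p-1/N)_+$.
2. Root-$n$ estimation has a sharp threshold at $N=p$. Suppose that $p=O(n)$. If $\limsup p/N<1$, one estimator is root-$n$ consistent under bounded kurtosis and either a homoscedastic linear outcome or Gaussian covariates. Otherwise no estimator is uniformly root-$n$ consistent, even for Gaussian data with $\Sigma$ known to be close to the identity.
3. In the Gaussian model with unrestricted $\Sigma$ and $p$ proportional to $n$, we obtain the exact efficiency bound above the threshold. We give an estimator and a confidence interval that attain it.

For known $\Sigma$, root-$n$ procedures without sparsity are due to Dicker (2014), Dicker & Erdogdu (2016) and Janson et al. (2017), and minimax rates to Verzelen & Gassiat (2018). For unknown $\Sigma$ and $m=0$, Zheng et al. (2014) give the limit law of the adjusted $R^2$ when $p<n$, and Hong et al. (2026) propose estimators for $p>n$. Verzelen & Gassiat (2018) prove that consistency can fail when $p\ge n^{1+c}$. Kong & Valiant (2018) show that fixed accuracy takes order $p$ observations for unrestricted $\Sigma$, but only $o(p)$ for well-conditioned $\Sigma$. Our second result shows that, at root-$n$ accuracy, good conditioning does not move the threshold. With unlabeled data, Cai & Guo (2020) obtain optimal rates for sparse slopes, and Chen et al. (2022) use supplementary covariates in estimating equations for dense ones. Eaton & Kariya (1983) derive locally optimal tests of independence in fixed dimension. To our knowledge, neither the threshold nor the efficiency bound was known.

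The efficiency bound rests on a finite-sample identity. The $g$-prior of Zellner (1986) depends on the observed design, so it cannot be used directly in a minimax argument. We show that the data distribution it generates is nevertheless a limit of mixtures over $(\Sigma,\beta)$. The construction builds on Stein's use of the triangular group, as developed by Giri & Kiefer (1964) for tests against local alternatives.

## 2. Estimation without sparsity

### 2.1. From the hat matrix to an effective dimension

Let $\mathcal G$ be the class of centred Gaussian laws of $(X,Y)$ with $\Sigma$ nonsingular and $\mathrm{var}(Y)>0$. Let $\mathbf X$ be the $N\times p$ matrix of all covariates, with the labeled rows first, and let $\mathbf Y\in\mathbb R^n$ contain the outcomes. Write $H$ for the orthogonal projection onto the columns of $\mathbf X$, and $H_L$ for its upper left $n\times n$ block. For $p<N$, define
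$$
\check r=\left[\frac Nn\left\{1-\frac{N-1}{N-p}\,\frac{\mathbf Y^{\mathrm T}(I-H_L)\mathbf Y}{\mathbf Y^{\mathrm T}\mathbf Y}\right\}\right]_0^1, \tag{1}
$$
where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. When $m=0$ this is a version of the adjusted $R^2$. Put $p_*=pN/(N-p)$ if $p<N$, and $p_*=\infty$ otherwise.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $N\ge n\ge2$ and $p\ge1$,*
$$
c\min\left(1,\frac1n+\frac{p_*}{n^2}\right)\le\inf_{\bar r}\sup_{P\in\mathcal G}E_P(\bar r-r)^2\le C\min\left(1,\frac1n+\frac{p_*}{n^2}\right),
$$
*where the infimum is over all estimators. For $p<N$, the estimator $\check r$ attains the upper bound.*

Ignorance of $\Sigma$ therefore replaces $p$ by $p_*$ in the rate for known covariance. When $p$ is of order $n$, uniform consistency over $\mathcal G$ is possible exactly when $N-p\to\infty$.

### 2.2. Root-$n$ consistency

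The upper bound in Theorem 1 uses normality, and the lower bound uses badly conditioned covariance matrices. Neither feature is responsible for the root-$n$ threshold. In the following conditions the means are unknown.

**Condition 1.** We have $\mathrm{var}(Y)>0$ and $E(Y-EY)^4\le c_1\mathrm{var}(Y)^2$, for a constant $c_1\ge3$.

**Condition 2.** The residual satisfies $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)=\sigma^2$.

**Condition 3.** The vector $X$ is Gaussian with nonsingular covariance.

Condition 2 leaves the law of $X$ free, and Condition 3 leaves the law of $Y$ given $X$ free.

For the next estimator, discard unlabeled units if necessary so that $N\le n+2p$. Let $\tilde H$ project onto the span of the constant vector and the columns of $\mathbf X$, and put $d=N-\mathrm{tr}\,\tilde H$. With $S_Y^2$ the sample variance of the outcomes, define
$$
\tilde\sigma^2=\frac{N(N-1)}{2d\,n(n-1)}\sum_{i,j\le n}\tilde H_{ij}(Y_i-Y_j)^2,\qquad \tilde r=\left[1-\tilde\sigma^2/S_Y^2\right]_0^1 .
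$$
Thus $\tilde\sigma^2$ is an inverse probability weighted estimate of the residual mean square that would be computed if all $N$ units were labeled. Let $\mathcal G_\epsilon\subset\mathcal G$ consist of the laws for which every eigenvalue of $\Sigma$ lies in $[1-\epsilon,1+\epsilon]$.

**Theorem 2.** *Let $n\to\infty$, with $p$ and $N$ depending on $n$, and consider the requirement*
$$
p=O(n),\qquad \limsup p/N<1. \tag{2}
$$

*(a) If (2) holds, then $\tilde r-r=O_P(n^{-1/2})$, uniformly over laws that satisfy Condition 1 and at least one of Conditions 2 and 3.*

*(b) If (2) fails, then for every fixed $\epsilon>0$ and $M<\infty$,*
$$
\limsup_{n\to\infty}\ \inf_{\bar r}\sup_{P\in\mathcal G_\epsilon}\mathrm{pr}_P\left(n^{1/2}|\bar r-r|>M\right)\ge1/2 .
$$

Part (a) is a double robustness property that involves no consistent estimate of $\beta$ or $\Sigma$. The class in part (b) satisfies all three conditions. For example, if $p=2n$, then $1.01n$ unlabeled units permit root-$n$ estimation and $n$ unlabeled units do not. Taking $m=0$ shows that supervised root-$n$ estimation over $\mathcal G_\epsilon$ is impossible as soon as $p\ge n$.

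### 2.3. Asymptotic normality

We return to $\mathcal G$ and seek the best constant.

**Condition 4.** As $n\to\infty$, we have $p/n\to\gamma\in(0,\infty)$ and $n/N\to\tau\in[0,1]$, with $a=1/\gamma-\tau>0$.

Here $a$ is the limit of $n/p_*$, and $a>0$ means that $\lim p/N<1$.

Let $(t_i,u_i)_{i=1}^n$ be the eigenvalues and orthonormal eigenvectors of $T=(N/p)H_L-I$. Given $H$, the mean of $(u_i^{\mathrm T}\mathbf Y)^2$ is $\mathrm{var}(Y)(1+rt_i)$. This suggests the regression
$$
(\hat\theta_0,\hat\theta_1)=\arg\min_{\theta_0,\theta_1}\sum_{i=1}^n\frac{\{(u_i^{\mathrm T}\mathbf Y)^2-\theta_0-\theta_1t_i\}^2}{(1+\rho t_i)^2},\qquad \hat r=\hat\theta_1/\hat\theta_0, \tag{3}
$$
with pilot value $\rho=\min(\check r,1-1/n)$.

For $0<r<1$, let $y$ be the unique solution in $(0,r)$ of
$$
y(1-y)=(ar+\tau y)(r-y). \tag{4}
$$
Define
$$
V(r)=2(1-y)^2\left\{\frac{ar^4}{y^2}-(1-\tau)r^2\right\}-2ar^2(1-r)^2,\qquad V(0)=\frac2a. \tag{5}
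$$

**Theorem 3.** *Let Condition 4 hold and fix $c\in(0,1)$. Uniformly over $P\in\mathcal G$ with $r\le1-c$,*
$$
n^{1/2}V(r)^{-1/2}(\hat r-r)\to N(0,1)
$$
*in distribution. Let $\hat V$ be (5) evaluated at $(r,\gamma,\tau)=(\rho,p/n,n/N)$, and let $z_{1-\alpha/2}$ be the standard normal quantile. Then the coverage of*
$$
\hat r\pm z_{1-\alpha/2}(\hat V/n)^{1/2} \tag{6}
$$
*tends to $1-\alpha$, uniformly over the same class.*

Unknown means do not change this result. It suffices to replace each of the two samples by its orthonormal contrasts, which loses one observation from each.

At $\tau=1$, formula (5) becomes $2(1-r)^2\{\gamma/(1-\gamma)+2r\}$, the limiting variance of the adjusted $R^2$. As $\gamma\to0$, it tends to $4r(1-r)^2-2(1-\tau)r^2(1-r)^2$. For $\tau=0$, this limit is the Gaussian value of the variance in Corollary 1 of Zhang & Bradic (2022).

The formula also measures the worth of unlabeled data. Take $r=1/2$. If $p=n/2$, an unlimited unlabeled sample lowers $V$ only from $1$ to $0.96$. If $p=2n$, then $V$ equals $24.0$, $5.95$ and $3.67$ for $N/p=10/9$, $2$ and $\infty$, respectively.

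## 3. Beyond invariant estimators

The estimator $\hat r$ is unchanged by invertible linear transformations of the covariates. That group is not amenable when $p\ge2$, so optimality among invariant procedures would not imply minimaxity. The next theorem applies to all procedures. For $r_0\in(0,1)$, let
$$\mathcal G(r_0,M)=\{P\in\mathcal G:|r-r_0|\le Mn^{-1/2}\}.$$

**Theorem 4.** *Let Condition 4 hold, let $r_0\in(0,1)$ and let $\xi\sim N(0,1)$. For every nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\bar r}\sup_{P\in\mathcal G(r_0,M)}E_P\,\ell\left(n^{1/2}|\bar r-r|\right)\ge E\,\ell\left\{V(r_0)^{1/2}|\xi|\right\}.
$$
*Moreover, if intervals $\mathrm{CI}$ satisfy $\liminf_n\inf_{P\in\mathcal G(r_0,M)}\mathrm{pr}_P(r\in\mathrm{CI})\ge1-\alpha$ for every $M$, then their lengths satisfy*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal G(r_0,M)}n^{1/2}E_P|\mathrm{CI}|\ge2z_{1-\alpha/2}V(r_0)^{1/2}.
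$$

By Theorem 3, $\hat r$ attains the first bound for every bounded $\ell$. The length of (6), multiplied by $n^{1/2}$, converges in probability to the second. Hence (5) is the efficiency bound. In particular, the case $m=0$ shows that the adjusted $R^2$ is locally asymptotically minimax, for bounded losses, when $p/n\to\gamma\in(0,1)$.

Theorem 4 concerns unrestricted $\Sigma$. Under a fixed bound on the condition number, Theorem 2 gives the same threshold, but we do not determine the sharp constant.

# Supplementary material

## A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C$ may change between occurrences.

For $p\le N$, let $Z$ be an $N\times p$ matrix of independent standard normal variables. Write $Z=QR$, where $Q^{\mathrm T}Q=I_p$ and $R$ is upper triangular with positive diagonal. By Bartlett's decomposition, $Q$ is uniformly distributed and independent of $R$. The entries of $R$ are independent, with $R_{jl}\sim N(0,1)$ for $l>j$ and
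$$R_{jj}^2\sim\chi^2_{d_j},\qquad d_j=N-j+1.$$
The first $n$ rows of $Q$ form $Q_L$. The vector $e\sim N(0,I_n)$ is independent of $Z$.

## B. Proofs of main results

### B.1. Auxiliary lemmas

The first lemma is the Hunt–Stein argument in the form that we need.

**Lemma 1.** *Let $(\delta,\sigma)\in\mathbb R^p\times(0,\infty)$ be random and independent of $(Z,e)$. For each $\eta>0$ there is a prior on $\mathcal G$ under which $(r,\mathbf X,\mathbf Y)$ is within total variation distance $\eta$ of*
$$
\left(\frac{|\delta|^2}{|\delta|^2+\sigma^2},\ QA,\ Q_LR\delta+\sigma e\right),
$$
*where the random matrix $A$ is independent of all other variables. Its law can be chosen to depend only on $(N,p,\eta)$.*

*Proof.* The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. By Reiter's property (Bondar & Milnes, 1981), it carries random elements $A_k$ such that, for every fixed element $R$, the total variation distance between $RA_k$ and $A_k$ tends to zero.

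Draw $A_k$ independently of everything else, and take $\Sigma=A_k^{\mathrm T}A_k$ and $\beta=A_k^{-1}\delta$. Then $b^2=|\delta|^2$. The data can be generated as $\mathbf X=Q(RA_k)$ and $\mathbf Y=Q_LR\delta+\sigma e$. Condition on $(Z,e,\delta,\sigma)$ and apply dominated convergence. $\square$

For bounded losses, we may therefore prove lower bounds as if only $(Q,\mathbf Y)$ were observed. The next lemma chooses $\delta$, independently of $R$, so that $R\delta$ is Gaussian.

**Lemma 2.** *Given $v_1,\ldots,v_p>0$, there are a vector $\delta$ independent of $Z$, and a vector $(\omega,\omega')\sim N(0,I_{2p})$ independent of $Q$, with the following properties.*

*(i) If every $v_j$ equals $v$, then $R\delta=v^{1/2}\omega$.*

*(ii) Suppose that Condition 4 holds and that $\max_j|v_j/v-1|=O(n^{-1/2})$ for some $v=v(n)$. With probability tending to one, $(R\delta)_j=v_j^{1/2}\omega_j$ for all $j$. Moreover, with $c_j=(N-p)/(N-j)$,*
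$$
N|\delta|^2=\sum_jv_j+v\sum_jc_j\left[\{c_j^{1/2}\omega_j+(1-c_j)^{1/2}\omega_j'\}^2-1\right]+o_P(vp^{1/2}). \tag{7}
$$

*Proof.* Let $U_j$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{d_j}$, with the $U_j$ independent of each other and of $Z$. For $j=p,\ldots,1$, define
$$
s_j=\sum_{l>j}\delta_l^2,\qquad \delta_j=(v_j-s_j)_+^{1/2}U_j,\qquad \hat c_j=(1-s_j/v_j)_+ ,
$$
and put $s_0=|\delta|^2$. Let
$$\xi_j=R_{jj}U_j,\qquad \xi_j'=s_j^{-1/2}\sum_{l>j}R_{jl}\delta_l,$$
using a fresh standard normal variable for $\xi_j'$ if $s_j=0$.

Condition on the $U_l$, the rows of $R$ and the fresh variables with index $l>j$. Then $\hat c_j$ is fixed, and $(\xi_j,\xi_j')$ is standard bivariate normal. So is its orthogonal transform
$$
\omega_j=\hat c_j^{1/2}\xi_j+(1-\hat c_j)^{1/2}\xi_j',\qquad \omega_j'=(1-\hat c_j)^{1/2}\xi_j-\hat c_j^{1/2}\xi_j'.
$$
Hence $(\omega,\omega')\sim N(0,I_{2p})$. Whenever $s_j\le v_j$, we have $(R\delta)_j=v_j^{1/2}\omega_j$. If all $v_j=v$, then $U_j^2\le1$ gives $s_j\le v$ by induction, which proves (i).

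For (ii), consider
$$L_j=\sum_{l>j}v_l\hat c_l(d_lU_l^2-1).$$
This is a martingale as $j$ decreases, and $\mathrm{var}(d_lU_l^2)\le2$. Doob's inequality gives $\max_j|L_j|=O_P(vp^{1/2})$. If $s_l\le v_l$, then
$$
(N-l+1)s_{l-1}=(N-l)s_l+v_l+v_l\hat c_l(d_lU_l^2-1).
$$
Therefore, as long as $s_l\le v_l$ for all $l>j$,
$$
(N-j)s_j=\sum_{l>j}v_l+L_j. \tag{8}
$$
Equation (8) gives $s_j/v_j=(p-j)/(N-j)+o_P(1)$, uniformly in $j\ge1$. The leading term is at most $p/N$, which is bounded away from one. By downward induction, with probability tending to one, $s_j\le v_j$ for all $j\ge1$. It also follows that $\max_j|\hat c_j-c_j|=o_P(1)$.

Finally, $\xi_j=\hat c_j^{1/2}\omega_j+(1-\hat c_j)^{1/2}\omega_j'$ and $E(d_jU_j^2-\xi_j^2)^2=O(1/d_j)$. The difference between $L_0/v$ and the second sum in (7) is thus a sum of $p$ martingale differences whose second moments tend uniformly to zero. Taking $j=0$ in (8) proves (7). $\square$

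In case (i), $\mathbf Y\mid Q\sim N(0,\sigma^2I+vH_L)$, which is the distribution generated by the $g$-prior.

**Lemma 3.** *Let $P\in\mathcal G$ and let Condition 4 hold. With probability tending to one, all $t_i$ lie in $[-1,C]$. Their empirical distribution converges in probability to a law $\nu$ with mean zero and variance $a$. For $r\in[0,1)$, put $\mathcal I(r)=\mathrm{var}_\nu\{t/(1+rt)\}$. Then*
$$
V(r)=2/\mathcal I(r)-2ar^2(1-r)^2. \tag{9}
$$

*Proof.* We may take $\mathbf X=Z$. Then $I+T=p^{-1}Z_L(Z^{\mathrm T}Z/N)^{-1}Z_L^{\mathrm T}$, where $Z_L$ contains the first $n$ rows of $Z$. The usual bounds on extreme singular values of Gaussian matrices give the first claim.

The limit $\nu$ is a centred and rescaled law of Wachter (1980) if $\tau>0$, and a centred Marchenko–Pastur law if $\tau=0$. Put $z=\int(w-t)^{-1}d\nu(t)$ and $x=w-1/z$, so that $x$ is the $R$-transform of $\nu$ at $z$. Then
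$$
x=z(a-\tau x)(1+x). \tag{10}
$$
For $\tau=0$ this is the Marchenko–Pastur equation. For $\tau>0$, the matrix $(N/p)H-I$ has a centred limit law with atoms $a/\tau$ and $-1$, whose transform satisfies $x=z(a/\tau-x)(1+x)$. Passing to a corner of relative size $\tau$ replaces $z$ by $\tau z$ (Nica & Speicher, 2006, Lecture 14). By analytic continuation, (10) holds for all $w<-1$.

For $r>0$, take $w=-1/r$ and define $y$ by $\int(1+rt)^{-1}d\nu=1/(1-y)$. Jensen's inequality and $t\ge-1$ give $0<y<r$. Now $z=-r/(1-y)$ and $x=-y/r$, so (10) becomes (4). The root is unique because the difference of the two sides of (4) has degree at most two and changes sign between $0$ and $r$.

Differentiating (10) gives $dx/dz=x^2/\{z^2(a+\tau x^2)\}$. Since $w=x+1/z$,
$$
r^4\mathcal I(r)=\mathrm{var}_\nu\{(w-t)^{-1}\}=-\frac{dz}{dw}-z^2=\frac{z^2x^2}{a-(1-\tau)x^2}.
$$
Substitution proves (9). For $r=0$, use $\mathcal I(0)=a$. $\square$

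**Lemma 4.** *Let $F=\zeta^{\mathrm T}B\zeta+u^{\mathrm T}\zeta$, with $\zeta$ standard normal and $B$ symmetric. If $\|B\|\to0$ and $\mathrm{var}(F)=O(1)$, then the bounded Lipschitz distance between $F-EF$ and $N\{0,\mathrm{var}(F)\}$ tends to zero.*

*Proof.* After diagonalizing $B$, the cumulant of order $k\ge3$ is seen to be at most $C_k\|B\|^{k-2}\mathrm{var}(F)$ in absolute value. $\square$

### B.2. Proofs of the theorems

**Proof of Theorem 1.** We find the exact law of the ratio in (1), and then compare $r=0$ with a $g$-prior.

*Part 1: upper bound.* Only $p<N$ needs proof. By invariance, take $\mathbf X=Z$ and $\mathbf Y=r^{1/2}z_L+(1-r)^{1/2}e$, where $z$ is the first column of $Z$ and $z_L$ its first $n$ entries. Given $(z,e)$, the matrix $I-H$ is a uniformly distributed projection of rank $N-p$ inside $z^\perp$. Therefore
$$
\frac{\mathbf Y^{\mathrm T}(I-H_L)\mathbf Y}{|\mathbf Y|^2}=\left(1-\frac nN\,r^\circ\right)B,\qquad r^\circ=\frac{(\mathbf Y^{\mathrm T}z_L/n)^2}{(|\mathbf Y|^2/n)(|z|^2/N)},
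$$
where $B\sim\mathrm{Beta}\{(N-p)/2,(p-1)/2\}$, with $B=1$ if $p=1$. Since $EB=(N-p)/(N-1)$,
$$
|\check r-r|\le\min(1,|r^\circ-r|)+(N/n)\,|B/EB-1|.
$$
Each of the three averages in $r^\circ$ has variance $O(1/n)$, so the first term has second moment $O(1/n)$. The second has second moment
$$\frac{2N^2(p-1)}{n^2(N-p)(N+1)}\le\frac{2p_*}{n^2}.$$

*Part 2: lower bound.* Take $\Sigma=I$, $\beta=(r^{1/2},0,\ldots,0)^{\mathrm T}$ and $\sigma^2=1-r$. The data distributions at $r=1/2$ and $r=1/2+cn^{-1/2}$ have Kullback–Leibler divergence $O(c^2)$. This gives the term $1/n$.

For the other term we may assume $p\le N$, since surplus covariates can be taken to be independent noise. Let $0<\lambda\le1/2$, and use Lemma 2(i) with $v=\lambda N/p$ and $\sigma^2=1-\lambda$. Then $\mathbf Y\mid Q\sim N(0,I+\lambda T)$. For $\delta=0$ and $\sigma=1$, we have instead $\mathbf Y\mid Q\sim N(0,I)$. The moments
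$$
\mathrm{var}(H_{11})=\frac{2p(N-p)}{N^2(N+2)},\qquad EH_{12}^2=\frac{p(N-p)}{N(N-1)(N+2)}
$$
give $E\,\mathrm{tr}\,T^2\le n(n+1)/p_*$. The divergence between the two laws of $(Q,\mathbf Y)$ is at most $\lambda^2E\,\mathrm{tr}\,T^2/2$. Choosing $\lambda^2=c\min(1,p_*/n^2)$ with $c$ small makes their total variation distance at most $1/24$.

The variable $|R\delta|^2=|Z\delta|^2$ equals $|\delta|^2$ times an independent $\chi_N^2$ variable. It is also distributed as $v\chi_p^2$. Hence $E|\delta|^2=\lambda$ and $E|\delta|^4\le3\lambda^2$. The Paley–Zygmund inequality gives $r\ge\lambda/2$ with probability at least $1/12$. So any estimator errs by at least $\lambda/4$, with probability at least $1/48$, under one of the two hypotheses. Lemma 1 completes the proof. $\square$

**Proof of Theorem 2(a).** We compare $\tilde\sigma^2$ with the fully labeled residual mean square, and then control the latter under each condition.

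Normalize so that $EY=0$ and $\mathrm{var}(Y)=1$. Then $E\varepsilon^4\le C$, by Jensen's inequality under Condition 2 and by normality of $X^{\mathrm T}\beta$ under Condition 3. After the discarding step, $n$, $N$ and $d$ have the same order.

*Part 1: reduction.* Generate the missing outcomes, and put $w_{ij}=\tilde H_{ij}(Y_i-Y_j)^2/2$ for $i,j\le N$. The rows of $\tilde H$ sum to one, so $\sum_{i,j\le N}w_{ij}$ is the residual sum of squares, $\mathrm{RSS}$.

Given the unordered sample, the labeled units form a uniformly chosen subset. Let $\pi_k$ be the probability that $k$ specified units are all labeled. The conditional mean of $\sum_{i,j\le n}w_{ij}$ is $\pi_2\mathrm{RSS}$. With all sums now over the $N$ units, its conditional variance is
$$
2(\pi_2-2\pi_3+\pi_4)\sum_{i,j}w_{ij}^2+4(\pi_3-\pi_4)\sum_i\Big(\sum_jw_{ij}\Big)^2+(\pi_4-\pi_2^2)\mathrm{RSS}^2 .
$$
The last term is nonpositive. Since $\tilde H$ is a projection, the first two are at most
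$$C\sum_i\Big\{Y_i^4+Y_i^2\Big(\sum_j\tilde H_{ij}Y_j\Big)^2\Big\}.$$
Write $g_i=\sum_j\tilde H_{ij}\varepsilon_j$, so that $\sum_j\tilde H_{ij}Y_j=Y_i-\varepsilon_i+g_i$. As $S_Y^2=1+O_P(n^{-1/2})$, it suffices to prove
$$
E(Y_1^2g_1^2)=O(1),\qquad \mathrm{RSS}=d\sigma^2+O_P(N^{1/2}). \tag{11}
$$

*Part 2: Condition 2.* Given the covariates, the $\varepsilon_i$ are independent and centred with variance $\sigma^2$. Consequently
$$\sum_iEg_i^4\le3N\sigma^4+NE\varepsilon^4,\qquad E(\mathrm{RSS}-d\sigma^2)^2\le2N\sigma^4+NE\varepsilon^4.$$
These bounds imply (11).

*Part 3: Condition 3.* By invariance, take $X\sim N(0,I)$ and put $x_i=(1,X_i^{\mathrm T})^{\mathrm T}$. Then $E(x_i\varepsilon_i)=0$. For any fixed vector $u$, the Cauchy–Schwarz inequality gives
$$
E\{(Y_i^2+\varepsilon_i^2)(x_i^{\mathrm T}u)^2\}\le C|u|^2. \tag{12}
$$
Let $S=\sum_ix_ix_i^{\mathrm T}$. Let $\hat u$ be the least squares coefficient of $\varepsilon_i$ on $x_i$, with residuals $\hat\varepsilon_i$. A subscript $-i$ indicates omission of unit $i$.

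An $N\times q$ standard Gaussian matrix, with $N\ge q\ge2$, has smallest singular value below $tN^{1/2}$ with probability at most $\{\mathrm eNt/(N-q+1)\}^{N-q+1}$ (Halko et al., 2011, Proposition A.3). By rotation invariance, our constant column may be replaced by a Gaussian column rescaled to length $N^{1/2}$. A union bound then shows that $N\max_i\|S_{-i}^{-1}\|$ has bounded moments of every fixed order for large $n$. So does $\max_i|x_i|^2/N$.

Now $|\hat u|^2\le\|S^{-1}\|\sum_i\varepsilon_i^2$, $\ \hat u-\hat u_{-i}=S_{-i}^{-1}x_i\hat\varepsilon_i$ and $\sum_i\hat\varepsilon_i^2\le\sum_i\varepsilon_i^2$. The Cauchy–Schwarz inequality and exchangeability yield
$$
E|\hat u|^2=O(1),\qquad E|\hat u-\hat u_{-i}|^2=O(1/N). \tag{13}
$$
The same bounds hold with $N-1$ units.

Let $h_i=\tilde H_{ii}$. Since $g_i=h_i\varepsilon_i+(1-h_i)x_i^{\mathrm T}\hat u_{-i}$, the first claim in (11) follows from (12) and (13). Next, $1-h_i$ is $1-1/N$ times a beta variable, and has mean $d/N$ and variance $O(1/N)$. Hence
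$$
\mathrm{RSS}=\sum_i(1-h_i)(\varepsilon_i^2-\varepsilon_ix_i^{\mathrm T}\hat u_{-i})=\frac dN\sum_i(\varepsilon_i^2-\varepsilon_ix_i^{\mathrm T}\hat u_{-i})+O_P(N^{1/2}).
$$
The terms $\varepsilon_ix_i^{\mathrm T}\hat u_{-i}$ are centred and have bounded variance. Because $E(x_i\varepsilon_i)=0$, the covariance of the first two equals
$$
E\left\{\varepsilon_1x_1^{\mathrm T}(\hat u_{-1}-\hat u_{-1,-2})\ \varepsilon_2x_2^{\mathrm T}(\hat u_{-2}-\hat u_{-1,-2})\right\}.
$$
This is $O(1/N)$ by (12) and (13). The sum of these terms is therefore $O_P(N^{1/2})$, which proves (11). All bounds are uniform over the stated class. $\square$

**Proof of Theorem 2(b).** We construct two priors that separate $r$ and give nearly the same data distribution. Assume $\epsilon\le1/2$. Along a subsequence, either $p/n\to\infty$, or $p=O(n)$ and $\liminf p/N\ge1$.

*Part 1: $p/n\to\infty$.* Take $\Sigma=I$, $\beta\sim N(0,\lambda I/p)$ and $\sigma^2=1-\lambda$, with $\lambda=1/2$ or $\lambda=1/2+3Mn^{-1/2}$. Then $r=\lambda+o_P(n^{-1/2})$. Given the covariates, $\mathbf Y$ is centred normal with covariance $I+\lambda(Z_LZ_L^{\mathrm T}/p-I)$. The expected divergence between the two laws is at most
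$$CM^2n^{-1}E\,\mathrm{tr}(Z_LZ_L^{\mathrm T}/p-I)^2=O(n/p)\to0.$$
This proves the claim.

*Part 2: a prior for the covariance.* In the remaining case, add observations and reveal labels so that $N/p\to1$ and all $N$ units are labeled. This can only help the estimator. Since $p=O(n)$, it suffices to prove the claim with $p^{1/2}$ in place of $n^{1/2}$.

Let $W=\Sigma^{-1}$ be Wishart with $kp$ degrees of freedom and scale $I/(kp)$. Fix the integer $k$ so large that the spectrum of $\Sigma$ lies in $[1-\epsilon,1+\epsilon]$, except with exponentially small probability. By conjugacy, given $\mathbf X$,
$$
W\overset{d}{=}A^{1/2}G^{\mathrm T}GA^{1/2}/(kp),\qquad A=\{I+\mathbf X^{\mathrm T}\mathbf X/(kp)\}^{-1},
$$
where $G$ is a $(kp+N)\times p$ standard Gaussian matrix.

The spectral distribution of $\mathbf X\mathbf X^{\mathrm T}/p$ converges in probability to a compactly supported law $\mu$ (Wachter, 1980). Its eigenvalues are within constant factors of those of $ZZ^{\mathrm T}/p$, and $N/p\to1$, so $\mu$ has no atom at zero. For any $\eta\in(0,1)$, the Weierstrass theorem therefore gives a polynomial $\phi$ such that
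$$
\int\left[x\,\phi\{(1+x/k)^{-1}\}-1\right]^2d\mu(x)\le\eta. \tag{14}
$$

Wick's formula gives $E(W^j\mid\mathbf X)=\sum_{i\le j}c_{ji}A^i$. Here $c_{jj}\ge1$, and each $c_{ji}$ is a polynomial in $N/p$, $1/p$ and the traces $p^{-1}\mathrm{tr}A^l$. These coefficients converge in probability to constants. Solving the limiting triangular system gives a fixed polynomial $f_0$ with $\|E\{f_0(W)\mid\mathbf X\}-\phi(A)\|=o_P(1)$.

For any $\mathbf X$-measurable matrix $B$ with $\|B\|\le C$, the Gaussian Poincaré inequality gives
$$\mathrm{var}[p^{-1}\mathrm{tr}\{Bf_0(W)\}\mid\mathbf X]=O(p^{-2}).$$
Let $f=f_0$ on $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$, and let $f=0$ elsewhere. Then $f$ is bounded and $E\|f(W)-f_0(W)\|\to0$. It follows that
$$
p^{-1}\mathrm{tr}\{Bf(W)\}=p^{-1}\mathrm{tr}\{B\phi(A)\}+o_P(1). \tag{15}
$$
This remains true if $B$ is only conditionally independent of $W$ given $\mathbf X$, with $\|B\|=O_P(1)$.

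*Part 3: the two hypotheses.* For fixed $h\ge0$ and large $p$, take
$$
\beta\mid W\sim N\left[0,\ p^{-1}\{I+hp^{-1/2}f(W)\}\right],\qquad \sigma^2=1-hp^{-1/2}.
$$
We compare $h=0$ with a large value of $h$. Put
$$
\Omega=I+\mathbf X\mathbf X^{\mathrm T}/p,\qquad \Delta_W=\Omega^{-1/2}\{\mathbf Xf(W)\mathbf X^{\mathrm T}/p-I\}\Omega^{-1/2}.
$$
Given $(\mathbf X,W)$, we have $\Omega^{-1/2}\mathbf Y\sim N(0,I+hp^{-1/2}\Delta_W)$, and $\|\Delta_W\|$ is bounded by a constant. Let $W'$ be an independent copy of $W$ given $\mathbf X$. The conditional chi-squared divergence from the law at $h=0$ satisfies
$$
1+\chi^2=E\left\{\det(I-h^2\Delta_W\Delta_{W'}/p)^{-1/2}\mid\mathbf X\right\}=E\left[\exp\left\{\frac{h^2}{2p}\mathrm{tr}(\Delta_W\Delta_{W'})+O(1/p)\right\}\Bigm|\mathbf X\right].
$$
Apply (15) twice, and then use $\|\Omega^{-1}\|\le1$ and (14). This gives $p^{-1}\mathrm{tr}(\Delta_W\Delta_{W'})\le\eta+o_P(1)$. The exponent is bounded, so
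$$\chi^2\le\exp(h^2\eta/2)-1+o_P(1).$$
For each $h$, a small choice of $\eta$ thus makes the limiting total variation distance as small as we please.

*Part 4: separation.* Given $W$, the mean of $b^2$ is
$$p^{-1}\mathrm{tr}\,\Sigma+hp^{-3/2}\mathrm{tr}\{\Sigma f(W)\}.$$
With probability tending to one, its conditional variance is at most $5/p$. Gaussian concentration gives $p^{-1}\mathrm{tr}\,\Sigma=m_p+O_P(1/p)$ for constants $m_p\in[1/2,3/2]$. By the law of large numbers given $W$, followed by (15) and (14),
$$
p^{-1}\mathrm{tr}\{\Sigma f(W)\}=(Np)^{-1}\mathrm{tr}\{\mathbf Xf(W)\mathbf X^{\mathrm T}\}+o_P(1)\ge1-\eta^{1/2}+o_P(1).
$$
Put $r_p=m_p/(1+m_p)$. Then $p^{1/2}(r-r_p)$ is $O_P(1)$ under the first prior, and at least $h/5-O_P(1)$ under the second. The limiting tail bounds for these $O_P(1)$ terms do not depend on $h$ or $\eta$. Both priors give $\mathcal G_\epsilon$ probability tending to one.

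Given any estimator, consider the test that rejects when $p^{1/2}(\bar r-r_p)>h/10$. Take $h$ large and then $\eta$ small. The two error probabilities of the test then sum to nearly one. Outside events of arbitrarily small probability, each error entails $p^{1/2}|\bar r-r|>M$. This proves the claim. $\square$

**Proof of Theorem 3.** We couple the fixed slope to a random effect, as Dicker & Erdogdu (2016) do for known $\Sigma$. The law of $\hat r$ depends on $P$ only through $r$. It suffices to treat sequences along which $r$ converges in $[0,1-c]$.

*Part 1: representation.* Use the normalization in the proof of Theorem 1. Given $H$, the column $z$ has a uniform direction in the range of $H$, and $|z|^2\sim\chi_N^2$ independently. Represent that direction as $\omega/|\omega|$, with $\omega\sim N(0,I_p)$, in a basis obtained from the singular value decomposition of $Q_L$. Then, jointly in $i$,
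$$
u_i^{\mathrm T}\mathbf Y\overset d=\kappa\{r(1+t_i)\}^{1/2}\omega_i+(1-r)^{1/2}e_i,\qquad \kappa^2=\frac{|z|^2/N}{|\omega|^2/p}. \tag{16}
$$
Here $H$, $|z|$, $\omega$ and $e$ are independent. The indices with $t_i>-1$, of which there are at most $p$, are listed first.

*Part 2: expansion.* For a deterministic $\rho$ in (3), write
$$\hat\theta_1-r\hat\theta_0=n^{-1}\sum_i\psi_i(\rho)(u_i^{\mathrm T}\mathbf Y)^2.$$
The normal equations imply, for every $\rho$,
$$
n^{-1}\sum_i\psi_i(\rho)=-r,\qquad n^{-1}\sum_i\psi_i(\rho)t_i=1. \tag{17}
$$
By Lemma 3, with probability tending to one, the $\psi_i$ and their first two derivatives are uniformly bounded on $[0,1-c/2]$.

Let $F$ be the value of $\hat\theta_1-r\hat\theta_0$ when $\rho=r$ and $\kappa$ is replaced by one. It is the ordinary least squares slope of independent $\chi^2_1$ variables on $t_i/(1+rt_i)$. Together with (17), this gives
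$$
E(F\mid H)=0,\qquad n\,\mathrm{var}(F\mid H)=\frac2{\mathcal I(r)}+o_P(1),\qquad \mathrm{cov}\left(F,\frac{|\omega|^2}p\Bigm|H\right)=\frac{2r(1-r)}p .
$$
Expand (16) in $\kappa-1=O_P(n^{-1/2})$, and use $n^{-1}\sum_i\psi_i(1+t_i)=1-r$. At $\rho=r$ we obtain
$$
\hat\theta_1-r\hat\theta_0=F+r(1-r)\left(\frac{|z|^2}N-\frac{|\omega|^2}p\right)+O_P(n^{-1}). \tag{18}
$$
The same calculation gives $\hat\theta_0=1+o_P(1)$.

The derivative of the left side of (18) in $\rho$, taken at $\rho=r$, has weights for which both sums in (17) vanish. By the same expansion it is $O_P(n^{-1/2})$. The second derivative is uniformly $O_P(1)$. Theorem 1 gives $\check r-r=O_P(n^{-1/2})$, so (18) also holds at the pilot value.

*Part 3: the limit.* Conditionally on $H$, Lemma 4 applies to $n^{1/2}$ times the leading terms of (18). Their variance is
$$
\frac2{\mathcal I(r)}+nr^2(1-r)^2\left(\frac2N+\frac2p-\frac4p\right)+o_P(1)=V(r)+o_P(1),
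$$
by (9). The terms in $e_i^2$ alone contribute $2(1-r)^2n^{-1}\sum_i\psi_i^2$, which is bounded away from zero by (17). Thus $V(r)>0$. Finally, (5) is continuous in $(r,\gamma,\tau)$, including at $r=0$ because $y/r^2\to a$. Hence $\hat V$ is consistent. $\square$

**Proof of Theorem 4.** We construct priors under which the posterior of $n^{1/2}(r-r_0)$ is asymptotically normal, with variance arbitrarily close to $V(r_0)$.

*Step 1: the prior.* Put
$$v=r_0N/p,\qquad q=p^{-1}\sum_jc_j^2,\qquad g_j=c_j^2-q.$$
Then $\sum_jg_j=0$, and comparison with an integral gives $q\to1-\gamma\tau$. Fix $K>0$ and draw $h\sim N(0,KI_3)$, conditioned on $|h|\le\log n$. Given $h$, apply Lemma 2 with
$$
v_j=v\{1+n^{-1/2}(h_1+h_2g_j)\},\qquad \sigma^2=(1-r_0)(1+n^{-1/2}h_3).
$$
The coordinate $h_2$ prevents an estimator from profiting from the unequal weights $c_j$ in (7).

Since $h=O_P(1)$, Lemmas 1 and 2 allow us, with total variation error $o(1)$, to regard the data as $Q$ and
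$$
\mathbf Y=Q_L\,\mathrm{diag}(v_j)^{1/2}\omega+\sigma e .
$$
Here $(\omega,\omega',e)$ is standard normal and independent of $(h,Q)$. Let $l=(1,0,-1)^{\mathrm T}$. By (7),
$$
n^{1/2}(r-r_0)=r_0(1-r_0)(l^{\mathrm T}h+D)+o_P(1), \tag{19}
$$
where
$$
D=\frac{n^{1/2}}p\sum_jc_j\left[\{c_j^{1/2}\omega_j+(1-c_j)^{1/2}\omega_j'\}^2-1\right],\qquad \mathrm{var}(D)=\frac{2nq}p\to2a .
$$

*Step 2: the posterior of $h$.* Given $(h,Q)$, the vector $\mathbf Y$ is centred normal with covariance $\Omega+n^{-1/2}\sum_kh_k\Omega_k$, where
$$
\Omega=I+r_0T,\quad \Omega_1=r_0(I+T),\quad \Omega_2=vQ_L\,\mathrm{diag}(g_j)\,Q_L^{\mathrm T},\quad \Omega_3=(1-r_0)I .
$$
These matrices and $\Omega^{-1}$ have bounded norms with probability tending to one. Let $S(h)$ be the score, and put $S=S(0)$. Taylor expansion gives, uniformly for bounded $h$, the log likelihood ratio $h^{\mathrm T}S-h^{\mathrm T}Jh/2+o_P(1)$ and the score $S(h)=S-Jh+o_P(1)$. Here
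$$
J_{jk}=\lim(2n)^{-1}\mathrm{tr}(\Omega^{-1}\Omega_j\Omega^{-1}\Omega_k).
$$

These limits exist in probability. Indeed, $vQ_L^{\mathrm T}Q_L$ is orthogonally invariant, and hence asymptotically free of $\mathrm{diag}(g_j)$ (Collins & Śniady, 2006). Both matrices have limiting spectral laws. Since $\sum_jg_j=0$, freeness also gives $J_{12}=J_{23}=0$.

The block of $J$ for $(h_1,h_3)$ is nonsingular, because $\nu$ is not a point mass. Reparametrize this block by the logarithm of the total variance and the proportion explained. The information becomes half the Gram matrix of $1$ and $t/(1+r_0t)$ in $L^2(\nu)$. Writing $J^+$ for the Moore–Penrose inverse, we obtain
$$
r_0^2(1-r_0)^2\,l^{\mathrm T}J^+l=2/\mathcal I(r_0). \tag{20}
$$

By Lemma 4, $S\to N(0,J)$ in distribution at $h=0$, so the laws with bounded $h$ are contiguous. The posterior mass outside a large ball is small in expectation, because the prior mass is. The likelihood expansion therefore shows that the posterior of $h$ is within total variation distance $o_P(1)$ of
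$$
N\{(J+I/K)^{-1}S,\ (J+I/K)^{-1}\}. \tag{21}
$$

*Step 3: the posterior of $D$ given $h$.* We have
$$E(D\mid\omega)=n^{1/2}p^{-1}\sum_j(q+g_j)(\omega_j^2-1).$$
If the variables $v_j^{1/2}\omega_j$ were observed, the scores for $h_1$ and $h_2$ would be
$$\frac1{2n^{1/2}}\sum_j(\omega_j^2-1),\qquad \frac1{2n^{1/2}}\sum_jg_j(\omega_j^2-1),$$
up to errors that vanish in mean square. The observed scores are the conditional expectations of these complete-data scores. Hence, with $u=(2a,2/\gamma,0)^{\mathrm T}$,
$$
E(D\mid h,Q,\mathbf Y)=u^{\mathrm T}S(h)+o_P(1). \tag{22}
$$
For bounded $h$, the error in (22) also vanishes in mean square.

Write $D=\zeta^{\mathrm T}B\zeta-\mathrm{tr}B$, with $\zeta=(\omega,\omega')$ and $\|B\|=O(n^{-1/2})$. Given $(h,Q,\mathbf Y)$, the vector $\zeta$ is normal with some mean $\bar\zeta$ and a covariance $\Gamma\preceq I$ that does not depend on $\mathbf Y$. The conditional variance of $D$ is
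$$2\,\mathrm{tr}\{(B\Gamma)^2\}+4\bar\zeta^{\mathrm T}B\Gamma B\bar\zeta.$$
Given $(h,Q)$, the vector $\bar\zeta$ is centred normal with covariance at most $I$, so this expression has variance $O(1/n)$. By (22) and the law of total variance, its mean is $2a-u^{\mathrm T}Ju+o_P(1)$. Lemma 4 now shows that, given $(h,Q,\mathbf Y)$, the law of $D$ is asymptotically
$$
N\{u^{\mathrm T}(S-Jh),\ 2a-u^{\mathrm T}Ju\}. \tag{23}
$$

*Step 4: the posterior of $r$.* By (19), (21) and (23), the posterior of $n^{1/2}(r-r_0)$ is asymptotically normal, with a data-dependent mean and variance
$$
V_K=r_0^2(1-r_0)^2\left\{(l-Ju)^{\mathrm T}(J+I/K)^{-1}(l-Ju)+2a-u^{\mathrm T}Ju\right\}.
$$
The vector $l$ lies in the range of $J$, and $l^{\mathrm T}u=2a$. As $K\to\infty$, the expression in braces therefore increases to
$$l^{\mathrm T}J^+l-2l^{\mathrm T}u+2a=l^{\mathrm T}J^+l-2a.$$
By (20) and (9), $V_K\uparrow V(r_0)$.

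*Step 5: conclusion.* Take $K$ large enough that $V_K>0$, and let $\Phi$ be the standard normal distribution function. Uniformly over intervals, the posterior probability that $r$ lies in an interval of length $2xn^{-1/2}$ is at most
$$
2\Phi(xV_K^{-1/2})-1+o_P(1). \tag{24}
$$
For bounded $\ell$, the Bayes risk of every estimator is therefore at least $E\ell(V_K^{1/2}|\xi|)-o(1)$. By (19), the limiting prior mass outside $\mathcal G(r_0,M)$ vanishes as $M\to\infty$. Let $M\to\infty$ and then $K\to\infty$ to obtain the first assertion. Unbounded losses follow by truncation and monotone convergence.

For intervals, the coverage assumption and (24) give
$$
\liminf_nE\left[2\Phi\{n^{1/2}|\mathrm{CI}|/(2V_K^{1/2})\}-1\right]\ge1-\alpha
$$
under the prior. The integrand is bounded. Conditioning the prior on $\mathcal G(r_0,M)$ therefore changes the left side by an amount that vanishes as $M\to\infty$. Since $\Phi$ is concave on $[0,\infty)$, Jensen's inequality gives the second assertion with $V_K$ in place of $V(r_0)$. Letting $K\to\infty$ completes the proof. $\square$
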